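\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Random edges and spectral embedding]{How many random edges \\ does a spectral embedding survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a kernel graph on $n$ equispaced points of a flat $d$-dimensional torus, with degree $a$ and spectral gap $\lambda_1$, and add about $N$ random edges. We prove that the mean square error of the spectral embedding is
$$ n^{o(1)} \min\left(1, N/N_*\right), \qquad \mbox{where} \quad N_* = \min\left(na^2, n^2\lambda_1^2\right),$$
whenever $N_*$ is at least a small power of $n$. The eigenvectors thus survive perturbations that exceed the gap by a power of $n$. For bounded degree they tolerate $n^{2/3-o(1)}$ random edges if $d=3$ and $n^{1-o(1)}$ if $d \geq 4$. We also determine the effect of Steinerberger's filter $\min(P,P^2)$: it raises these exponents to exactly $11/9$ and $4/3$.
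\end{abstract}
\maketitle

\section{Introduction}
Spectral methods, such as those of Belkin \& Niyogi \cite{bn} and Coifman \& Lafon \cite{cl}, put a weighted graph on a data set and use the first few eigenvectors of its Laplacian as coordinates. These coordinates look fragile. The relevant eigenvalues are separated by tiny gaps, and one false edge between distant points can be a far larger perturbation.

Steinerberger \cite{st} suggested replacing the transition matrix $P$ by the chain $Q$ whose entries are proportional to $\min(P_{xy}, (P^2)_{xy})$. He proved that, on a graph of bounded degree with $o(n)$ randomly added edges, this is likely to remove all of them. He also observed, for equispaced points on a circle, that it repairs the embedding. His theorem is about edges, while his experiments are about eigenvectors. How many random edges can the eigenvectors take, and how much does the filter add?

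We answer both questions, up to factors $n^{o(1)}$, for equispaced points on a flat torus. The table shows the outcome for bounded degree, in numbers of random edges.

\begin{center}
\begin{tabular}{l c c}
 & $d=3$ & $d \geq 4$ \\ \hline
the mean of the perturbation reaches the gap at & $n^{1/3}$ & $n^{1-2/d}$ \\
the unfiltered embedding is accurate up to (Theorem 1) & $n^{2/3}$ & $n$ \\
the filter removes every false edge up to (\cite{st}) & $n$ & $n$ \\
the filtered embedding is accurate up to (Theorem 2) & $n^{11/9}$ & $n^{4/3}$
\end{tabular}
\end{center}

Here `accurate' means that the error is at most a negative power of $n$. In this sense the exponents in the second and fourth rows are sharp.

\section{Beyond the spectral gap}
\subsection{Motivation.} We begin with a heuristic. Let $L_0$ be a Laplacian with eigenvalues $\lambda_j$ and flat eigenvectors $\phi_j$, and join every pair of vertices with probability $p$. On functions of mean zero, the expectation of the added Laplacian is $np$ times the identity, which moves no eigenvector. The remainder has matrix elements of size $\sqrt{p}$ in the basis $(\phi_j)$. First-order perturbation theory therefore predicts a squared error of order
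$$ p \sum_{j \geq 1} \lambda_j^{-2}.$$
Since $\lambda_j$ grows like $j^{2/d}$, this sum changes its behavior in dimension four.

The computation is far from a proof. On a lattice of dimension $d \geq 5$ with $np = n^{-\varepsilon}$, clusters of $i$ random edges shift the eigenvalues by about $n^{-i\varepsilon}$, while the gap is $n^{-2/d}$. As $\varepsilon \to 0$, arbitrarily many orders of perturbation theory exceed the gap. One has to show that all of them shift the lowest modes by the \textit{same} amount.

\subsection{The method.} We never compute the shift. Instead we move a real parameter $z$ towards the bottom of the nonzero spectrum of the perturbed Laplacian $L$, in boundedly many steps. At each step we show that $(L-z)^{-1}$ is close to $(L_0+\eta)^{-1}$ for a smaller $\eta$.

A concentration inequality reduces this to a statement about $\E(L-z)^{-1}$, which is a Fourier multiplier. The main observation is that its kernel is a constant plus a function of short range, even though the random edges are long. Bernstein's inequality then forces the multiplier to vary slowly, so that neighbouring modes are shifted alike. The argument needs little information about the noise, and it also covers the dependent errors that pass the filter.

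\section{Error tolerance}
\subsection{Earlier results.} The standard tool for eigenvectors is the theorem of Davis \& Kahan \cite{dk}, which needs a perturbation of norm smaller than the gap. For bounded degree, a single random edge violates this. Cai, Liang \& Rakhlin \cite{clr} analyze the spectral embedding of a small-world ring in a regime where the gap does dominate the noise. Improvements for random noise such as \cite{ovw} concern signals of low rank. The filters of Parthasarathy, Sivakoff, Tian \& Wang \cite{pstw} and Kahle, Tian \& Wang \cite{ktw} recover the shortest-path metric by deleting all long edges, and assume at least logarithmic degree.

Our unfiltered model is essentially that of Newman \& Watts \cite{nw}. Monasson \cite{mo} studied its spectrum on a ring by numerical and replica methods. Eigenvectors under dense Wigner perturbations are treated in \cite{ls, mv}. For random potentials, see \cite{bfk} for the regime in which the potential is comparable to the gap, and \cite{mw} for the role of dimension four in the asymptotics of the principal eigenvalue. We know of no earlier result that gives the order of the eigenvector error in the regime considered here.

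Several ideas in the proof are borrowed. Induction on scales for a resolvent is standard in random matrix theory (see \cite{eky}, whose notation $\prec$ we use). Black, Drogin \& Hern\'andez \cite{bdh} use concentration of the resolvent in place of diagram estimates for the Anderson model. Playing a bound on a multiplier against a bound on its $\ell^2$ norm is familiar from the lace expansion \cite{sl}. Lemma 2 adapts the entropy method of \cite{bdky}.

\subsection{Setup.} Fix $d \geq 1$, and let $\T = (\mathbb{Z}/\ell\mathbb{Z})^d$ and $n = \ell^d \to \infty$. The letters $c, C$ denote positive constants, independent of $n$, which may change from line to line. The Laplacian of a symmetric weight matrix $W$ sends $f$ to $x \mapsto \sum_y W_{xy}(f(x)-f(y))$.

Let $w \geq 0$ be an even kernel on $\T$ with $w(0)=0$ and bandwidth $1 \leq \rho \leq n^{-c}\ell$, meaning that
$$ w(x) \geq c \quad \mbox{for}~0 < |x| \leq \rho \qquad \mbox{and} \qquad w(x) \leq Ce^{-|x|/\rho}.$$
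Gaussians and indicators of balls are examples. Put $a = \rho^d$, and let $L_0$ be the Laplacian of the weights $w(x-y)$. Its eigenvectors are $\phi_k(x) = n^{-1/2}e^{ik\cdot x}$ for $k \in \frac{2\pi}{\ell}\mathbb{Z}^d \cap (-\pi,\pi]^d$, with eigenvalues
\begin{equation} \label{symbol}
\lambda(k) = \sum_x w(x)(1-\cos k \cdot x) \asymp a\min(1,\rho^2|k|^2).
\end{equation}
List the nonzero ones as $\lambda_1 \leq \lambda_2 \leq \dots$, so that $\lambda_1 \asymp a\rho^2/\ell^2$. Fix $J$ with $\lambda_{J+1} \geq (1+c)\lambda_J$, and let $\Pi_0$ project onto the first $J$ nonconstant eigenvectors. If $w$ has the symmetries of the cube, one can take $J = 2d$, which gives the standard embedding of the torus in $\mathbb{R}^{2d}$. We put
$$ \boxed{N_* = \min\left(na^2, n^2\lambda_1^2\right)} $$
and assume $N_* \geq n^c$. This is automatic for $d \geq 3$.

Let $\omega_{xy} = \omega_{yx}$ be independent Bernoulli variables of mean $p$, one for each pair of distinct vertices, and let $\omega_{xx}=0$. A random edge that falls on an existing edge adds to its weight. For a perturbed Laplacian, $\mu_1 \leq \mu_2 \leq \dots$ are its eigenvalues on functions of mean zero, and $\Pi$ projects onto the first $J$ corresponding eigenvectors (ties are broken arbitrarily). Thus $\|\Pi - \Pi_0\|$ measures the error of the embedding up to an orthogonal change of coordinates.

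\begin{thm}[No filter] Let $n^{-2} \leq p \leq 1/2$ and $N = n^2p$. The Laplacian of the weights $w(x-y) + \omega_{xy}$ satisfies
$$ \E\|\Pi-\Pi_0\|^2 = n^{o(1)}\min\left(1, N/N_*\right).$$
If $N \leq n^{-c}N_*$, then $\mu_j - \mu_1 = \lambda_j - \lambda_1 + o(\lambda_1)$ in probability for every fixed $j$. If $N/(na^2) \to \infty$, then $\|\Pi\,\Pi_0\| \to 0$ in probability.
\end{thm}

For the filter we take an unweighted graph of bounded degree, as in \cite{st}. Let $d \geq 3$, and let $S \subset \mathbb{Z}^d\setminus\{0\}$ be a fixed finite symmetric set such that both $S$ and $S+S$ contain the unit vectors. Put $A_{xy} = 1_S(x-y) + \omega_{xy}$ and $P_{xy} = A_{xy}/\deg y$. The filtered chain $Q$ is the random walk with the symmetric weights
$$ W_{xy} = \deg y \cdot \min\left(P_{xy}, (P^2)_{xy}\right) = \min\Big(A_{xy}, \sum_u \frac{A_{xu}A_{uy}}{\deg u}\Big).$$
Without noise, $W$ is proportional to the kernel $w(x) = 1_S(x)\,|S \cap (S+x)|$, which has bandwidth $\rho = 1$. We define $L_0$, $\Pi_0$ and $N_*$ from this kernel.

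\begin{thm}[With the filter] Let $n^{-1+c} \leq p \leq n^{-1/2}$ and $N = (np)^3$. The Laplacian of $W$ satisfies
$$ n^{-o(1)}\min\left(1, \frac{N}{N_*}\right) \leq \E\|\Pi-\Pi_0\|^2 \leq n^{o(1)}\,\frac{N + n\lambda_1}{N_*}.$$
\end{thm}

The term $n\lambda_1/N_*$ is of order $n^{-1/3}$ for $d=3$ and $n^{-2/d}$ for $d \geq 4$, so it does not affect the threshold. We prove both theorems together, and speak of the \textit{plain} and the \textit{filtered} model.

\subsection{Preliminaries.} An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X \prec Y$ if, for every $\varepsilon > 0$, w.o.p. $|X| \leq n^\varepsilon Y$, uniformly in all indices. For polynomially bounded variables, exceptional events contribute $O(n^{-D})$ to expectations, and we omit such terms.

For a pair $e$, let $X^e$ be the value of $X$ after flipping $\omega_e$. A flip changes the probability of a configuration by a factor of at most $n^2$. Hence an event that holds w.o.p. also holds w.o.p. for all configurations obtained by at most three flips.

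Unless stated otherwise, operators act on functions of mean zero and are extended by zero on constants. The semidefinite order is written $\preceq$. For a random vector, $\Var F = \E\|F - \E F\|^2$.

For a real symmetric matrix $X(\omega)$, put $V = \sum_e (p+\omega_e)(X-X^e)^2$. The matrix Efron--Stein inequality of Paulin, Mackey \& Tropp \cite[Theorem 4.2]{pmt} gives $\E\operatorname{tr}(X-\E X)^{2q} \leq (4q)^q\,\E\operatorname{tr}V^q$ for all integers $q \geq 1$. If $X$ has size at most $n$, $\|X\| \leq n^C$, and $v \geq n^{-C}$ is deterministic, it follows that
\begin{equation} \label{es}
\|V\| \prec v^2 \quad \Longrightarrow \quad \|X - \E X\| \prec v.
\end{equation}
We also use the classical Efron--Stein inequality $\Var F \leq p\sum_e \E\|F-F^e\|^2$.

\medskip
\textit{The operator.} Put $m = N/n$. In the plain model, let $L$ be the perturbed Laplacian and $\theta_0 = 0$. In the filtered model, let $\theta_0 = (np)^{-1/3}$, and let $\chi_u$ be the point of $[1-\theta_0,1+\theta_0]$ nearest to $np/\deg u$. Let $H_u$ be the Laplacian of the weights $A_{xy}A_{yu}A_{ux}$, and put
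$$ L = \sum_u \chi_u H_u.$$
By Chernoff's bound, $\deg u - np \prec \sqrt{np}$, and $(A^2)_{xy} \prec 1$ for $x \neq y$. So w.o.p. $\chi_u = np/\deg u$ for all $u$, the sum in the definition of $W_{xy}$ is less than $1$ for $x \neq y$, and $L$ is the Laplacian of $npW$. It therefore suffices to study $L$. In both models the law of $L$ is invariant under translations. We write $\Delta_e = L^e - L$, and $L_\tau$ for the Laplacian of the complete graph on a vertex set $\tau$.

\begin{lem} The following hold in both models.
\begin{enumerate}
\item[(i)] The weights of $L$ are at least $(1-\theta_0)w$, and $\E L \preceq (1+\theta_0)L_0 + Cm$.
\item[(ii)] $\mathbb{P}(\|L\| > C(a+m)+t) \leq Cne^{-ct}$ for $0 \leq t \leq n^c$.
\item[(iii)] For every $\varepsilon>0$, w.o.p. $\sum_e(p+\omega_e)\Delta_e^2 \preceq n^\varepsilon(L+m)$. The number and the size of the nonzero entries of $\Delta_e$ are $\prec 1$, provided in the filtered model that $m \leq 1$.
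\item[(iv)] $\|L - \E L\| \prec \sqrt{a+m}$, and $\|\E L - \bar m\| \leq Ca$ for some scalar $\bar m$.
\end{enumerate}
\end{lem}

\begin{proof} The first part of (iv) follows from (ii), (iii) and \eqref{es}. In the plain model, $\E L = L_0+m$, $\Delta_e = \pm L_e$ and $L_e^2 = 2L_e$, and the random degrees are binomial. This gives the remaining claims.

Consider the filtered model. The expected numbers of triangles at a vertex with one, two and three random edges are $O(p)$, $O(np^2)$ and $O(n^2p^3)$. All are $O(m)$, which gives (i). The expected weights are bounded, and they are the same for all pairs with $x-y \notin S \cup (S+S)$. This gives the second part of (iv).

For (ii) we bound the number of triangles at a vertex $u$. With probability $1-e^{-cnp}$ it has at most $2np$ neighbours. Given these, the number of random edges among them is binomial with mean at most $2m$. All but $O(1)$ of the lattice edges among them have both ends joined to $u$ by random edges. Splitting the lattice edges into $O(1)$ matchings bounds their number by a sum of $O(1)$ binomial variables of mean at most $np^2 \leq 1$. This proves (ii). It also shows that $H_u$ has $\prec 1$ nonzero entries if $m \leq 1$.

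For (iii) let $e = \{x,y\}$. Changing first the factors $\chi$ and then the factors $A$ gives
$$ \Delta_e = (\chi_x^e - \chi_x)H_x + (\chi_y^e-\chi_y)H_y \pm Z_e, \qquad 0 \preceq Z_e \preceq 2\sum_u A_{xu}A_{uy}L_{\{x,y,u\}},$$
where $Z_e$ is a Laplacian. We have $|\chi^e_x - \chi_x| \leq C/(np)$. The bound on $A^2$ shows that $\|H_x\|$, $\|Z_e\|$ and the number of nonzero entries of $Z_e$ are $\prec 1$. Hence w.o.p.
$$ \Delta_e^2 \preceq n^\varepsilon\left((np)^{-2}(H_x+H_y) + Z_e\right).$$
Now $\sum_{e \ni x}(p+\omega_e) \leq Cnp$ and $\sum_x H_x \preceq 2L$. Also $\sum_e \omega_eZ_e \preceq CL$, since this sum involves only existing triangles, each at most three times. Finally, each vertex lies on $O((np)^2)$ paths of length two, so $p\sum_e Z_e \preceq Cm$.
\end{proof}

\textit{Two sums.} Put
$$ B(\eta) = \frac1n\sum_{k \neq 0}\frac{1}{(\lambda(k)+\eta)^2}, \qquad \Gamma = \frac1n \sum_{k \neq 0}\frac{1}{\lambda(k)}.$$
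Summing \eqref{symbol} over dyadic shells gives, for $\lambda_1 \leq \eta \leq a$,
\begin{equation} \label{sums}
B(\eta) = n^{o(1)}\left(\frac{1}{a^2} + \frac{(\eta/\lambda_1)^{d/2}}{n\eta^2}\right), \qquad \Gamma \prec \frac1a + \frac{1}{n\lambda_1} \prec 1.
\end{equation}
In particular $mB(\lambda_1) = n^{o(1)}N/N_*$.

The theorems may be checked along subsequences, so we may assume that we are in one of two cases.

\textit{Dense case: $a \geq n^c$.} Then the model is the plain one, and $\eta B(\eta) \leq \Gamma \leq n^{-c}$.

\textit{Sparse case: $a = n^{o(1)}$.} Then $d \geq 3$, because $N_* \geq n^c$. If $s$ is the uniform probability vector on a cube of side $t$, then
\begin{equation} \label{sparse}
\eta B(\eta) \leq C\eta^{1/4} \qquad \mbox{and} \qquad \langle s, L_0^{-1}s\rangle \leq C/t.
\end{equation}
Both bounds use $\lambda(k) \geq c|k|^2$. The first follows from $\eta/(\lambda+\eta)^2 \leq \eta^{1/4}\lambda^{-5/4}$. For the second, the frequencies $|k| \leq 1/t$ contribute $O(t^{2-d})$, and the others at most $Ct^2\|s\|^2 = Ct^{2-d}$.

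\subsection{Fluctuations of the resolvent.} We first record a deterministic mean value inequality that is unaffected by added edges.

\begin{lem} Let $L$ be a Laplacian on $\T$ with nonnegative weights that are at least $c$ on nearest-neighbour pairs. For every function $u$ and $1 \leq t \leq \ell$,
$$ \|u\|_\infty \leq 2\max_s|\langle s,u\rangle| + Ct^2\log n\,\|Lu\|_\infty,$$
where $s$ runs over the uniform probability vectors on cubes of side $t$.
\end{lem}

\begin{proof} Here $L$ acts on all functions. Fix $x$ and $\alpha > 0$. Then $f = \alpha(L+\alpha)^{-1}\delta_x$ is a positive probability vector with $Lf = \alpha(\delta_x - f)$. Therefore
$$ u(x) = \langle f,u\rangle + \alpha^{-1}\langle f,Lu\rangle \qquad \mbox{and} \qquad \langle Lf,\log f\rangle \leq -\alpha\sum f\log f \leq \alpha\log n.$$
For positive numbers, $(b-b')^2 \leq (b+b')(b-b')(\log b - \log b')$. With Cauchy--Schwarz this shows that the sum of $|f(y)-f(y')|$ over nearest neighbours is at most $C\sqrt{\alpha\log n}$. So $\|f - s*f\|_1 \leq Ct\sqrt{\alpha \log n}$ for a cube containing the origin. Choose $\alpha$ to make this bound $1/2$. Since $s*f$ is a convex combination of translates of $s$, we get $|\langle f,u\rangle| \leq \max_s|\langle s,u\rangle| + \|u\|_\infty/2$.
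\end{proof}

From here to the end of Section 3.6 we assume $m \leq n^{-c}a^2$. Call a deterministic pair $(z,\eta)$ \textit{admissible} if $\lambda_1 \leq \eta \leq a$, $z \geq -a$, and w.o.p. $L - z \succeq \eta/2$. Put $G = (L-z)^{-1}$ on this event and $G = 0$ otherwise. By translation invariance,
$$ \E G\phi_k = g(k)\phi_k \qquad (k \neq 0)$$
for some $g(k) \geq n^{-C}$.

Fix $k_1$ with $\lambda(k_1) = \lambda_1$ and write $\phi = \phi_{k_1}$. Since $\E\langle\phi,L\phi\rangle \leq C(m+\lambda_1)$, admissibility forces $z \leq C(m+\eta)$. Consequently
\begin{equation} \label{energy}
G(L+m)G \preceq C\,\frac{m+\eta}{\eta}\,G \qquad \mbox{and} \qquad G(L+m)G \preceq CL_0^{-1} + C(m+\eta)G^2.
\end{equation}
The first bound follows from $G(L+m)G = G + (z+m)G^2$. For the second, note that $(\mu+m)/(\mu-z)^2 \leq 8/\mu$ once $\mu$ exceeds a large multiple of $m+\eta$, and that $L^{-1} \preceq 2L_0^{-1}$. If $z \leq -m$, the term with $G^2$ can be dropped.

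\begin{lem} Let $(z,\eta)$ be admissible. Suppose that $\|G\delta_x\|^2 \prec b$ for a deterministic $b$, and put $\kappa = b(m+\eta)$.
\begin{enumerate}
\item[(i)] We have $\|G - \E G\| \prec \sqrt\kappa/\eta$ and $\Var(G\phi_k) \prec \kappa g(k)/\eta$.
\item[(ii)] Suppose that $g(k) \leq C/(\lambda(k)+\eta)$ for all $k \neq 0$, and that $\kappa \leq n^{-c}$ or $z \leq -m$. In the sparse case suppose also that $|z| \leq n^{-c}$. Then
$$ \|G\phi_k\|_\infty \prec M_k := n^{-1/2}(\lambda(k)+\eta)^{-1}.$$
\end{enumerate}
\end{lem}

\begin{proof} W.o.p. $G - G^e = G^e\Delta_eG$ for all $e$. The vector $\Delta_eGv$ has $\prec 1$ nonzero entries, so
\begin{equation} \label{flip}
\|(G-G^e)v\|^2 \prec b\,\|\Delta_eGv\|^2
\end{equation}
simultaneously for all $v$. By Lemma 1(iii) and \eqref{energy}, for every $\varepsilon>0$, w.o.p.
$$ \sum_e(p+\omega_e)(G-G^e)^2 \preceq n^\varepsilon(\kappa/\eta)\,G.$$
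The two Efron--Stein inequalities give (i).

For (ii), suppose that $\|G\phi_k\|_\infty \prec KM_k$ for a deterministic $K \geq 1$. This is true for $K = n^C$. Let $s$ be a deterministic probability vector and $Y = \langle s,G\phi_k\rangle$. Then $|\E Y| \leq CM_k$ and
$$ |Y - Y^e| = |\langle \Delta_eGs, G^e\phi_k\rangle| \prec KM_k\|\Delta_eGs\|.$$
Apply \eqref{es} to the real and imaginary parts of $Y$. By Lemma 1(iii), \eqref{energy} and $\|Gs\|^2 \prec b$,
$$ |Y| \prec M_k + KM_k\left(\langle s,L_0^{-1}s\rangle + \kappa\right)^{1/2},$$
where $\kappa$ can be dropped if $z \leq -m$.

In the dense case take $s = \delta_x$, for which $\langle s,L_0^{-1}s\rangle = \Gamma$. This replaces $K$ by $1+n^{-c}K$, and boundedly many repetitions prove the claim.

In the sparse case take cubes of side $t = \lceil n^\varepsilon\rceil$, and apply Lemma 2 to $u = G\phi_k$. We have $Lu = \phi_k + zu$ and $\|\phi_k\|_\infty \prec M_k$. For small $\varepsilon$, the term containing $z$ is absorbed on the left. By \eqref{sparse}, this replaces $K$ by $n^{2\varepsilon} + n^{-c}K$, with $c$ depending on $\varepsilon$. Repetition gives $\|u\|_\infty \prec n^{2\varepsilon}M_k$, and $\varepsilon$ is arbitrary.
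\end{proof}

\subsection{Locality of the average.} A \textit{diagram} is a random matrix of the form
$$ X(u_1,u_2) = \sum_{u_3,\dots,u_q \in \T}~\prod_{\nu} K_\nu(u_{i_\nu}-u_{j_\nu})\prod_{\nu'}\omega_{u_{i_{\nu'}}u_{j_{\nu'}}},$$
where both products are finite and each $K_\nu$ is a deterministic real function supported in $\{|x| \leq r_\nu\}$. Its \textit{range} is $\sum_\nu r_\nu$. The factors $\omega$ do not count towards the range, and their number is unrestricted. A product of diagrams is a diagram, and the ranges add.

A random matrix $X$ with $\|X\| \leq n^C$ is \textit{local at range $r$} if the following holds for all $\varepsilon, D>0$. There is a real linear combination $\widetilde X$ of diagrams of range at most $n^\varepsilon r$ such that $\|X - \widetilde X\| \leq n^{-D}$ w.o.p., and every fixed moment of $\|\widetilde X\|$ is polynomially bounded.

By H\"older's inequality, locality at range $r$ is preserved by sums and products of boundedly many matrices. It is also preserved by Neumann series whose ratio has norm at most $n^{-c}$ w.o.p., since boundedly many terms give accuracy $n^{-D}$. We need three examples.
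\begin{itemize}
\item The projection onto functions of mean zero is a combination of diagrams of range $0$. So is $L - L_0$ in the plain model.
\item In the filtered model, $L$ is a combination of diagrams of bounded range. Indeed, by interpolation $\chi_u$ is a polynomial in $\sum_v\omega_{uv}$.
\item For $\lambda_1 \leq \eta \leq a$, the matrix $R_\eta = (L_0+\eta)^{-1}$ is local at range $r(\eta) = \rho\sqrt{a/\eta}$. To see this, write $R_\eta = \int_0^\infty e^{-\eta t}e^{-tL_0}\,dt$. Times $t > n^\varepsilon/\eta$ are negligible. Before that time, the symmetric walk generated by $L_0$ makes w.o.p. at most $n^{2\varepsilon}a/\eta$ steps. The steps have exponential tails at scale $\rho$, so the displacement is w.o.p. at most $n^{2\varepsilon}r(\eta)$.
\end{itemize}

\begin{lem} Let $X$ be real symmetric and local at range $r$, and put $f(k) = \E\langle\phi_k,X\phi_k\rangle$. If $|f(k)| \prec v$ for all $k \neq 0$, where $v \geq n^{-C}$ and $r \geq 1$, then
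$$ |f(k) - f(k')| \prec r^2(|k|^2+|k'|^2)\,v \qquad \mbox{for all}~k,k' \neq 0.$$
\end{lem}

\begin{proof} Put $r' = n^\varepsilon r$. If $r'$ exceeds a small constant times $\ell$, then $r'|k| \geq c$ and there is nothing to prove.

Otherwise consider a diagram of range at most $r'$. The expectation of its product of factors $\omega$ depends only on which of the $u_i$ coincide. It is therefore a polynomial in the indicators $1_{u_i = u_j}$, which are kernels of radius $0$. So the expectation of the diagram is a combination of deterministic diagrams of range at most $r'$.

In each of these there are two possibilities. If $u_1$ and $u_2$ are linked by a chain of kernels, the diagram depends only on $u_1-u_2$ and vanishes for $|u_1-u_2| > r'$. If they are not, translating all variables linked to $u_1$ shows that the diagram is a constant matrix. Constant matrices annihilate $\phi_k$ for $k \neq 0$.

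By Cauchy--Schwarz, $\|\E X - \E\widetilde X\| = O(n^{-D})$. Hence, at all nonzero frequencies, $f$ agrees up to $O(n^{-D})$ with a trigonometric polynomial
$$ F(k) = \sum_{|x| \leq r'}c_x\cos k\cdot x.$$
By Bernstein's inequality, the first and second directional derivatives of $F$ are bounded by $r'\|F\|_\infty$ and $r'^2\|F\|_\infty$. Modulo $2\pi$, every point lies within $C/\ell$ of a nonzero frequency, and $r'/\ell$ is small. The first bound thus gives $\|F\|_\infty \prec v$. Since $F$ is even, the second gives $|F(k)-F(0)| \leq r'^2|k|^2\|F\|_\infty$.
\end{proof}

\subsection{Approaching the bottom of the spectrum.} We can now prove the main estimate.

\begin{prop} Suppose that $\lambda_1 \leq \eta_* \leq n^{-c}a$ and $mB(\eta_*) \leq n^{-c}$. There are a constant $\beta>0$ and an admissible pair $(z,\eta)$ with $\eta = \eta_*$ such that, with $\theta = n^{-2\beta}$,
\begin{enumerate}
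\item[(a)] $\|G - R_\eta\| \prec \theta/\eta$;
\item[(b)] $\Sigma(k) := 1/g(k) - \lambda(k) - \eta$ satisfies $|\Sigma(k)| \prec \theta(\lambda(k)+\eta)$;
\item[(c)] $\|G\phi_k\|_\infty \prec n^{-1/2}(\lambda(k)+\eta)^{-1}$;
\item[(d)] $G$ is local at range $r(\eta)$.
\end{enumerate}
\end{prop}

Expanding $\delta_x$ in the basis $(\phi_k)$ shows that (c) implies
\begin{equation} \label{entries}
\|G\delta_x\|^2 \prec B(\eta) \qquad \mbox{and} \qquad |G(x,y)| \prec \Gamma \prec 1.
\end{equation}

\begin{proof} In the dense case put $\eta_0 = a$. In the sparse case put $\eta_0 = n^{-\gamma}$, where $\gamma>0$ is so small that $m,\eta_*,\theta_0 \leq n^{-4\gamma}$ and Lemma 1(ii) applies up to $t = n^{2\gamma}$. By the bounds on $\eta B(\eta)$ and the monotonicity of $B$, we can choose $\beta > 0$ such that
\begin{equation} \label{small}
(m+\eta)B(\eta) \leq n^{-6\beta} \qquad \mbox{for}~\eta_* \leq \eta \leq \eta_0.
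\end{equation}
In the sparse case we also take $2\beta \leq \gamma$.

Call an admissible pair with $\eta_* \leq \eta \leq \eta_0$ and $z \geq -\eta_0$ \textit{good} if (a)--(d) hold. In the sparse case such pairs have $|z| \leq n^{-c}$, as Lemma 3(ii) requires. Let $(z,\eta)$ be good, and let $\eta' \geq \eta_*$ satisfy $2 \leq \eta/\eta' \leq n^\beta$. Steps 1--3 produce a good pair $(z',\eta')$, and Step 4 starts the induction.

\medskip
\textit{Step 1. The low modes are shifted alike.} We claim that
\begin{equation} \label{smooth}
|\Sigma(k) - \Sigma(k_1)| \prec \theta\lambda(k).
\end{equation}
If $\lambda(k) \geq c\eta$, this follows from (b). If $\lambda(k) < c\eta$ with $c$ small, then \eqref{symbol} gives $r(\eta)^2(|k|^2+|k_1|^2) \leq C\lambda(k)/\eta$. Apply Lemma 4 to $G - R_\eta$. The function $f = g - (\lambda+\eta)^{-1}$ satisfies $|f| \prec \theta/\eta$, and so
$$ |f(k) - f(k_1)| \prec \theta\lambda(k)/\eta^2.$$
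Now $\Sigma = -f(\lambda+\eta)^2/(1+f(\lambda+\eta))$. In the relevant range, the derivative of this expression in $f$ is $O(\eta^2)$, and its derivative in $\lambda$ is $\prec \theta$. This proves \eqref{smooth}.

\medskip
\textit{Step 2. Moving $z$.} Let $\sigma$ be deterministic with $|\sigma| \prec \theta\eta$. Put $h = \eta-\eta'+\sigma \in [\eta/4,2\eta]$ and $z' = z+h$. Define
$$ U = I + (\eta-\eta')R_{\eta'}, \qquad E = (\eta-\eta')(G-R_\eta) + \sigma G.$$
Then $I - hG = U^{-1} - E$. We have $I \preceq U \preceq \eta/\eta' \leq n^\beta$, and $\|E\| \prec n^{-2\beta}$ by (a). So w.o.p. $I - hG \succeq (1-o(1))\eta'/\eta$. By (a) we also have $L - z \succeq (1-o(1))\eta$. The factors in $L - z' = (L-z)(I-hG)$ commute, so $(z',\eta')$ is admissible. Its resolvent is w.o.p.
$$ G' = \sum_{i \geq 0}(UE)^iUG, \qquad \|UE\| \prec n^{-\beta}.$$
It follows that $\|G'\delta_x\| \leq 2n^\beta\|G\delta_x\|$ w.o.p. It also follows that if $G$ is local at a range $r \geq r(\eta')$, then so is $G'$. This step has used only admissibility and (a).

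\medskip
\textit{Step 3. Regaining the accuracy.} Take $\sigma = \Sigma(k_1)$. Step 2 gives (d) for $G'$. By Step 2, \eqref{entries} and \eqref{small}, Lemma 3 applies to both $G$ and $G'$ with $\kappa \leq n^{-4\beta}$. Take the expectation of $G' - G = hG'G$ in the state $\phi_k$. This gives
$$ |g'(k) - g(k) - hg(k)g'(k)| \leq h\sqrt{\Var(G\phi_k)\Var(G'\phi_k)} \prec n^{-3\beta}\sqrt{g(k)g'(k)}.$$
Since $G' \succeq G$ w.o.p., we have $g' \geq g/2$. Dividing by $gg'$ and using (b), we get
$$ \left|\frac{1}{g(k)} - \frac{1}{g'(k)} - h\right| \prec n^{-3\beta}(\lambda(k)+\eta) \leq \theta(\lambda(k)+\eta').$$
The left side equals $|\Sigma(k) - \Sigma(k_1) - \Sigma'(k)|$, so \eqref{smooth} gives (b) for $G'$. Thus $\|\E G' - R_{\eta'}\| \prec \theta/\eta'$. Now Lemma 3(i) gives (a), and Lemma 3(ii) gives (c).

\medskip
\textit{Step 4. The first scale.} In the dense case take $(z,\eta) = (m-a,a)$. Then
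$$ L - z = (L_0 + a) + (L - \E L).$$
Since $B(a) \asymp a^{-2}$, Lemma 1(iv) and \eqref{small} give $\|L - \E L\| \prec \theta a$. The Neumann series around $R_a$ gives admissibility, (a), (b) and (d). Lemma 3(ii) with $b = 4/a^2$ gives (c).

In the sparse case consider $z = -\eta$ for any $\eta \in [n^{-3\gamma},n^{-\gamma}]$. This pair is admissible. By Lemma 1(i), Jensen's inequality and operator monotonicity of the inverse,
$$ (1-\theta_0)\lambda(k) + \eta \leq 1/g(k) \leq (1+\theta_0)\lambda(k) + Cm + \eta.$$
This gives (b). Since $z \leq -m$, Lemma 3(ii) gives (c). Then \eqref{entries}, \eqref{small} and Lemma 3(i) give (a).

For locality, start with $\eta = n^{-\gamma}$. Let $\Lambda = n^{2\gamma}$ and $t = \lceil n^{3\gamma/2}\log^2n\rceil$, and let $T_t$ be the Chebyshev polynomial of degree $t$. The polynomial
$$ q(\mu) = \frac{1}{\mu+\eta}\left(1 - \frac{T_t(1-2\mu/\Lambda)}{T_t(1+2\eta/\Lambda)}\right)$$
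is within $e^{-c\log^2n}$ of $(\mu+\eta)^{-1}$ on $[0,\Lambda]$, and is bounded by $n^{Ct}$ on $[0,n^C]$. Let $L'$ be $L$ with the kernel $w$ cut off at distance $n^\varepsilon$; in the filtered model $L' = L$. Then $0 \preceq L' \preceq L$, and $\|L - L'\|$ is smaller than every power of $n$.

The matrix $q(L')$ is a combination of diagrams of range at most $tn^\varepsilon$, and it approximates $G$ when $\|L\| \leq \Lambda$. Its moments are polynomially bounded, because $\mathbb{P}(\|L\| > \Lambda) \leq Cne^{-c\Lambda}$ and $t\log n = o(\Lambda)$. Thus $(L+n^{-\gamma})^{-1}$ is local at range $n^{3\gamma/2} \leq r(n^{-3\gamma})$. Boundedly many applications of Step 2 with $\sigma = 0$ show that $(L+n^{-3\gamma})^{-1}$ is local at range $r(n^{-3\gamma})$. So $(-n^{-3\gamma},n^{-3\gamma})$ is good.

In both cases the first good scale exceeds $\eta_*$ by a factor between $n^c$ and $n^C$. We therefore reach $\eta_*$ in boundedly many steps with ratios in $[2,n^\beta]$.
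\end{proof}

\subsection{Proof of the theorems.}
\textit{Upper bounds.} These are trivial if $N \geq n^{-o(1)}N_*$, so assume $N \leq n^{-c}N_*$. Apply the Proposition with $\eta_* = \lambda_1$. By (a) and Weyl's inequality, w.o.p.
$$ \mu_j = z + \lambda_1 + \lambda_j + O(n^{-c}\lambda_1)$$
for every fixed $j$. This proves the statement on eigenvalues.

It also shows the following. If $\phi_k$ is in the range of $\Pi_0$, then $g(k)$ exceeds every eigenvalue of $G$ on the range of $I - \Pi$ by at least $c/\lambda_1$. Hence $\|(I-\Pi)\phi_k\| \leq C\lambda_1\|(G-g(k))\phi_k\|$. The two projections have equal rank, so
$$ \E\|\Pi-\Pi_0\|^2 \leq C\lambda_1^2\sum_{0<\lambda(k) \leq \lambda_J}\Var(G\phi_k).$$
By Lemma 3(i) and \eqref{entries}, this is $\prec (m+\lambda_1)B(\lambda_1)$, which is the upper bound in Theorem 2.

In the plain model $p\sum_e\Delta_e^2 = 2m$. So \eqref{flip} and the classical Efron--Stein inequality give the better estimate $\Var(G\phi_k) \prec mB(\lambda_1)/\lambda_1^2$. This is the upper bound in Theorem 1.

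\medskip
\textit{Lower bounds.} We use two general facts. First, if $X$ commutes with $\Pi$, then $(I-\Pi_0)X\Pi_0 = (I-\Pi_0)[X,\Pi_0-\Pi]$. Therefore
\begin{equation} \label{comm}
\|(I-\Pi_0)X\phi\| \leq 2\|X\|\,\|\Pi-\Pi_0\|.
\end{equation}

Second, let a \textit{cell} be a set $\tau$ of two vertices in the plain model, or of three vertices in the filtered model. It contains $j=1$ or $j=3$ pairs. Let $D_\tau$ be the product, over these pairs, of the operators $F \mapsto F|_{\omega_e=1} - F|_{\omega_e=0}$. The functions $\prod_{e \subset \tau}(\omega_e-p)$ are orthogonal, so Bessel's inequality gives
\begin{equation} \label{bessel}
\E\|F\|^2 \geq (p(1-p))^j\sum_\tau\|\E D_\tau F\|^2 \geq cN\operatorname*{average}_\tau\|\E D_\tau F\|^2.
\end{equation}

Call $\tau$ \textit{useful} if $\langle\phi,L_\tau\phi\rangle \geq 1/n$ and, in the filtered model, no difference of two distinct vertices of $\tau$ lies in $S \cup (S+S)$. The quantity $|\phi(x)-\phi(y)|^2$ has mean $2/n$ and is at most $4/n$, so at least a quarter of all cells are useful. If $\tau$ is useful, $t \geq 0$, and $T \succeq tL_\tau$ is supported on $\tau \times \tau$, then Cauchy--Schwarz gives
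\begin{equation} \label{useful}
\|T\phi\|^2 \geq t^2/(3n).
\end{equation}
We treat the two terms of $B(\eta)$ in \eqref{sums} separately.

\medskip
\textit{Case 1: high frequencies.} In the plain model $D_\tau L = L_\tau$. In the filtered model, the term $\chi_uA_{xy}A_{yu}A_{ux}L_{\{x,y\}}$ of $L$ depends only on the pair $\{x,y\}$ and the pairs containing $u$. So $D_\tau$ annihilates it unless $\tau = \{x,y,u\}$. For useful $\tau$, it turns each of the three remaining terms into a multiple of $L_{\{x,y\}}$ with coefficient at least $1-\theta_0$.

In both models, \eqref{useful} thus applies to $\E D_\tau L$ with $t = 1/2$. A vector $v$ supported on $\tau$ has $\|\Pi_0v\|^2 \leq 3J\|v\|^2/n$. So \eqref{bessel} gives $\E\|(I-\Pi_0)L\phi\|^2 \geq cm$. Using \eqref{comm} with $X = L - \bar m$, together with Lemma 1(iv), we obtain
\begin{equation} \label{high}
\E\|\Pi-\Pi_0\|^2 \geq n^{-o(1)}\frac{m}{a^2+m}.
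\end{equation}
This proves the lower bounds if $m \geq n^{-o(1)}a^2$.

\medskip
\textit{Case 2: low frequencies.} Now let $m \leq n^{-c}a^2$. Fix a small $\varepsilon>0$, and let $\eta$ be the smallest number that is at least $\lambda_1$ and satisfies $mB(\eta) \leq n^{-\varepsilon}$. Since $B(\eta) \leq \eta^{-2}$, we have $\eta \leq n^{-c}a$, and the Proposition applies at this scale.

Let $\mathcal{K} = \{k : \lambda_J < \lambda(k) \leq C\eta\}$, with $C$ so large that $|\mathcal{K}| \geq \max(1000, (\eta/\lambda_1)^{d/2})$. For $k \in \mathcal{K}$ put $Y_k = \langle\phi_k,G\phi\rangle$. Fix a useful cell $\tau$, and let $L^0, G^0$ be the values of $L,G$ when all pairs in $\tau$ are absent. W.o.p.
$$ (L^0+L_\tau-z)^{-1} = G^0 - G^0TG^0, \qquad T = L_\tau^{1/2}\left(I + L_\tau^{1/2}G^0L_\tau^{1/2}\right)^{-1}L_\tau^{1/2}.$$
Always $0 \preceq T \preceq L_\tau$, and \eqref{entries} gives $\E T \succeq n^{-o(1)}L_\tau$. We claim that
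\begin{equation} \label{chaos}
\E D_\tau Y_k = -\E\langle G^0\phi_k,TG^0\phi\rangle + O\left(n^{-1-c}\eta^{-2}\right).
\end{equation}
In the plain model this is the preceding identity.

In the filtered model, $D_\tau Y_k$ involves eight resolvents. By (c), each maps $\phi$ and $\phi_k$ to vectors with entries $\prec n^{-1/2}/\eta$. By \eqref{entries}, so does $G^0 - G^0TG^0$. By the resolvent identity, passing between two of these operators changes $Y_k$ by $\prec \xi/(n\eta^2)$, where $\xi$ is the sum of the absolute entries of the change in the Laplacian.

Since $m \leq 1$, with probability $1 - O(np^2+p) = 1-O(n^{-1/3})$ no two vertices of $\tau$ have a common neighbour outside $\tau$. On this event, inserting pairs of $\tau$ creates no triangle other than $\tau$, and changes three of the factors $\chi_u$ by $O(1/np)$. The resulting Laplacian is then $L^0+L_\tau$ if all three pairs are inserted and $L^0$ otherwise, up to an error with $\xi \prec \theta_0$. Off this event we use $\xi \prec 1$, from Lemma 1(iii). This proves \eqref{chaos}.

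The pairs of $\tau$ are all absent with probability at least $1/8$. By translation invariance and (a), for every $x$,
$$ \E\left|(G^0\phi_k - g(k)\phi_k)(x)\right|^2 \leq \frac8n\Var(G\phi_k) \prec \frac{\theta^2}{n\eta^2},$$
and the same holds for $\phi$. Therefore
$$ \E D_\tau Y_k = -g(k)g(k_1)\langle\phi_k,(\E T)\phi\rangle + O\left(n^{-1-c}\eta^{-2}\right), \qquad g(k) \asymp g(k_1) \asymp 1/\eta.$$

The function $|\mathcal{K}|^{-1}\sum_{k \in \mathcal{K}}e^{ik\cdot x}$ has mean square $1/|\mathcal{K}|$. So for at least $95\%$ of the cells, its modulus is at most $1/4$ at all differences of distinct vertices. Every vector $v$ supported on such a cell satisfies
$$ \sum_{k \in \mathcal{K}}|\langle\phi_k,v\rangle|^2 \geq \frac{|\mathcal{K}|}{2n}\|v\|^2.$$
Together with \eqref{useful}, this gives $\sum_{k \in \mathcal{K}}|\E D_\tau Y_k|^2 \geq n^{-o(1)}|\mathcal{K}|/(n^2\eta^4)$ for at least a fifth of all cells. Now \eqref{bessel}, and \eqref{comm} with $X = G$, yield
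$$ \E\|\Pi-\Pi_0\|^2 \geq n^{-o(1)}\,\frac{m|\mathcal{K}|}{n\eta^2}.$$
Combining this with \eqref{high} and \eqref{sums}, we find
$$ \E\|\Pi-\Pi_0\|^2 \geq n^{-o(1)}mB(\eta) \geq n^{-o(1)}\min\left(n^{-\varepsilon},N/N_*\right).$$
Since $\varepsilon$ is arbitrary, both lower bounds follow.

\medskip
\textit{Collapse.} Finally, suppose that $m/a^2 \to \infty$ in the plain model. For $k \neq 0$ and large $n$,
$$ \E\|(L-m)\phi_k\|^2 \leq \lambda(k)^2 + 2m \leq 3m.$$
Fix $t>0$. The random degrees of any fixed number of vertices are asymptotically independent and normal, with variance $\asymp m$. So, with probability tending to one, some $J+1$ vertices have random degree at most $m - 2t\sqrt m$. Testing $L$ on functions supported on these vertices gives
$$ \mu_J \leq m - 2t\sqrt m + J + Ca \leq m - t\sqrt m.$$
On this event $\|\Pi\phi_k\| \leq \|(L-m)\phi_k\|/(t\sqrt m)$. Since $t$ is arbitrary, $\|\Pi\,\Pi_0\| \to 0$ in probability. \qed

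\section{Examples}
\subsection{The circle.} Take $n$ equispaced points on a circle, with a Gaussian or indicator kernel of bandwidth $\rho \geq n^{1/3+c}$. Then $N_* \asymp \min(n\rho^2,\rho^6/n^2)$. Suppose that the false edges carry about as much total weight as the true ones, so that $N = n\rho$. Theorem 1 gives
$$ \E\|\Pi-\Pi_0\|^2 = n^{o(1)}\min\left(1, \frac{n^3}{\rho^5} + \frac1\rho\right).$$
The circle is recovered once $\rho \geq n^{3/5+c}$. Comparing the norm of the noise with the gap would require $\sqrt\rho \ll \rho^3/n^2$, that is, $\rho \gg n^{4/5}$.

\subsection{Lattices.} For bounded $\rho$ we have $N_* \asymp n^{2/3}$ if $d=3$ and $N_* \asymp n$ if $d \geq 4$. In the latter case the embedding is asymptotically exact with $n^{1-\varepsilon}$ random edges. It is asymptotically orthogonal to the true one as soon as their number is superlinear.

\subsection{The filter.} Take $d=3$, $S = \{-1,0,1\}^3\setminus\{0\}$ and about $n^{11/9-\varepsilon}$ random edges, with $\varepsilon$ small. Every point has $26$ true neighbours and about $n^{2/9-\varepsilon}$ false ones. By Theorem 1, the unfiltered embedding is asymptotically orthogonal to the true one. The filter lets about $n^{2/3-3\varepsilon}$ false triangles through. Nevertheless, by Theorem 2, the filtered embedding is asymptotically exact.

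The entrywise product of $P$ and $P^2$, proposed at the end of \cite{st}, gives the weights $A_{xy}\sum_uA_{xu}A_{uy}/\deg u$. These agree with $W$ w.o.p., so Theorem 2 holds for that filter as well.

\subsection{Concluding Remark.} Our estimates lose factors $n^{o(1)}$. Above $N_*$ they show that the error is not polynomially small, but we prove complete collapse only in the plain model with $N \gg na^2$. We expect collapse whenever $N \geq n^cN_*$. We have also worked throughout with the unnormalized Laplacian, and translation invariance is essential to the proof. On irregular data, the effect of a random edge depends on the local resistance at its ends, and this may lower the threshold. It would be interesting to know the exponents for independent samples from a curved manifold.

\end{document}
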